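# Private Mean Estimation With an Exactly Known Tail Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Xu and Gu estimate a mean $\mu$ to accuracy $\alpha$ under $\varepsilon$-differential privacy from about $1/\alpha^2+T(\alpha)/(\varepsilon\alpha)$ samples, where $T$ inverts $x\mapsto\mathbb E(|X-\mu|-x)_+$. Knowing $T$ exactly means knowing the law of the noise magnitude, but not how the signs are assigned. This letter determines what that knowledge is worth, for every magnitude law with a density. The answer depends on the roughness of the density as well as on its tail. The earlier bound is optimal for Gaussian and Lévy-stable magnitudes. For Pareto magnitudes of any index in $(1,2)$, about $1/\alpha^2+1/(\varepsilon\alpha)$ samples suffice, polynomially fewer than the minimax bounds for moment classes. For densities with jumps, the exponent depends on Diophantine properties of the jump positions.**

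***Index Terms*—Differential privacy, mean estimation, heavy-tailed distribution, Diophantine approximation.**

## I. Introduction

Estimating a mean from *i.i.d.* samples is expensive when the noise is heavy-tailed, because rare observations carry much of the mean. It is more expensive still when the samples are sensitive, because privacy limits the influence of each observation. We use the following standard notion.

*Definition 1 (Differential Privacy [2]):* A randomized algorithm $M$ is $\varepsilon$-DP if $\mathbb P[M(x)\in S]\le e^\varepsilon\,\mathbb P[M(x')\in S]$ for all events $S$ and all datasets $x,x'$ that differ in one entry.

The usual private estimator clips the samples and adds noise to their average. Table I lists guarantees for this approach. The most general is that of Yang, Xu and Gu [1], stated in terms of

$$G(x)=\mathbb E(|X-\mu|-x)_+,\qquad T=G^{-1}.$$

TABLE I. FORMER RESULTS (RANGE AND CONFIDENCE TERMS OMITTED)

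| Assumption | Sample complexity | Reference |
|---|---|---|
| Gaussian | $\widetilde O\big(\frac1{\alpha^2}+\frac1{\varepsilon\alpha}\big)$ | [3] |
| Bounded $k$-th moment, $k\ge2$ | $\Theta\big(\frac1{\alpha^2}+\frac1{\varepsilon\alpha^{k/(k-1)}}\big)$ | [4], [5] |
| Given $T$ | $O\big(\frac1{\alpha^2}+\frac{T(\alpha)}{\varepsilon\alpha}\big)$ | [1] |

For a bounded moment of order $1<k<2$, order $\alpha^{-k/(k-1)}$ samples are needed even without privacy [6], and the sharp high-confidence constant is now known [7]. At the other extreme, completely specified one-parameter models have been studied both without privacy [8] and with it [9].

The heavy-tail lower bounds above concern an estimator that has only an *upper bound* on the tail. Theorem 1 of [1] supplies more, namely $T$ itself, although it is used there only to choose a clipping interval. Since $-G'(x)=\mathbb P(|X-\mu|>x)$, this input determines the law of $|X-\mu|$. The sign of the noise may still depend on its magnitude in any way that keeps the mean at $\mu$.

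We have not found this model in the literature. It raises the following question: how many samples does private mean estimation need when $T$ is known exactly?

## II. Informal Statement of Results

Let $Z$ have an even density $f$ with $\mathbb E|Z|<\infty$. Put $\bar F(x)=\mathbb P(|Z|>x)$, $G(x)=\mathbb E(|Z|-x)_+$ and $T=G^{-1}$, with $T=0$ beyond $G(0)$. Define

$$\mathcal Q_\mu=\{\text{laws of }X:\ |X-\mu|\overset d=|Z|\},\qquad \mathcal P_\mu=\{P\in\mathcal Q_\mu:\ \mathbb E_PX=\mu\}.$$

Let $n^*$ be the least sample size at which some $\varepsilon$-DP algorithm satisfies $\mathbb P(|\hat\mu-\mu|>\alpha)\le\beta$ for all $|\mu|\le R$ and all $P\in\mathcal P_\mu$. Throughout, $\varepsilon\le1$, $\beta\le1/100$ and $\alpha\le R/2$.

There are two ways to tell $\mu$ from $\mu+t$. The first is clipping. With $a=t/2$, its strength is measured by

$$p(t)=\max_{x\ge0}\frac{a-G(x)}{a+x},\qquad 1+\frac{2T(t/2)}t\le\frac1{p(t)}\le2+\frac{4T(t/4)}t. \tag{1}$$

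Thus $1/(\varepsilon p)$ is the privacy term of [1].

The second way uses an oscillating statistic. Let $\hat f$ be the characteristic function of $Z$. Whatever the signs are, $\cos(\pi(X-\mu)/t)$ has expectation $\hat f(\pi/t)$ under $\mathcal Q_\mu$ and $-\hat f(\pi/t)$ under $\mathcal Q_{\mu+t}$. To optimize this idea, put $u(y)=y-y^2/2$ and define, for $0<\lambda\le1$, the *roughness*

$$r_\lambda(t)=\sup\big\{\mathbb E\,u(\phi(Z)):\ |\phi|\le\lambda,\ \ \phi(x)+\phi(x+t)\le0\text{ for all }x\big\}. \tag{2}$$

We characterize $n^*$ for every $f$. For power tails of index in $(1,2)$, and for every $f$ once $\varepsilon$ is small, these two methods are the only ones needed:

$$n^*\approx\log\frac1\beta\cdot\sup_{\alpha\le t\le2R}\frac1{\varepsilon p(t)+r_\varepsilon(t)}. \tag{3}$$

Table II gives the resulting rates. There $1<k<2$, $k'=k/(k-1)$, $m\ge2$ and $m'=m/(m-1)$.

TABLE II. OPTIMAL RATES $N$ WHEN $T$ IS KNOWN EXACTLY

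| Law of $Z$ | Bound of [1] | $N$ |
|---|---|---|
| Gaussian | $\frac1{\alpha^2}+\frac{\sqrt{\log(1/\alpha)}}{\varepsilon\alpha}$ | the same |
| Stable of index $k$ | $\frac1{\varepsilon\alpha^{k'}}$ | the same |
| Stable plus steps at rational points | $\frac1{\varepsilon\alpha^{k'}}$ | the same |
| Pareto, $\bar F(x)=x^{-k}$ for $x\ge1$ | $\frac1{\varepsilon\alpha^{k'}}$ | $\frac1{\alpha^2}+\frac1{\varepsilon\alpha}$ |
| Lomax, $\bar F(x)=(1+x)^{-k}$ | $\frac1{\varepsilon\alpha^{k'}}$ | $\min\big\{\frac1{\varepsilon\alpha^{k'}},\ \frac1{\alpha^4}+\frac1{\varepsilon\alpha^2}\big\}$ |
| Stable plus steps at $1,2^{1/m},\dots,2^{(m-1)/m}$ | $\frac1{\varepsilon\alpha^{k'}}$ | $\min\big\{\frac1{\varepsilon\alpha^{k'}},\ \frac1{\alpha^{m'+1}}+\frac1{\varepsilon\alpha^{m'}}\big\}$ |

In the privacy term, $m$ well-placed jumps are worth as much as $m$ finite moments, while jumps at rational points are worth nothing. For example, take $k=1.1$ and $\varepsilon=1$. Steps at $1$ and $\sqrt2$ give the rate $\alpha^{-3}$, whereas steps at $1$ and $1.414$ give $\alpha^{-11}$.

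Several tools are borrowed:

- Estimation by pairwise tests is due to Le Cam and Birgé [10], and a private version appears in [11].
- Minimax duality for tests between convex classes is classical; see [13] and [7].
- Our lower bound adapts the clipped likelihood ratios of [12].
- Fourier witnesses are used for a different model, mean-shift contamination, in [14].
- Diophantine approximation is known to govern rates in boxcar deconvolution [15], [16].

The new steps are the separation of tail from roughness, the evaluation of the roughness, and the rates that follow.

## III. Private Mean Estimation With a Known Magnitude Law

This section states the lemmas, the algorithm and its guarantee. Their proofs follow the references. We keep the notation $a=t/2$, and $\mathrm{clip}_x$ denotes projection onto $[-x,x]$.

### A. Technical Lemmas

Let $\Psi_\lambda$ be the set of odd measurable functions bounded by $\lambda$. Define

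$$d_\lambda(P)=\max_{\psi\in\Psi_\lambda}\mathbb E_P\,u(\psi(X)),\qquad \Delta_\lambda(t)=\max_{\psi\in\Psi_\lambda}\ \inf_{P\in\mathcal P_a}\mathbb E_P\,u(\psi(X)). \tag{4}$$

The first quantity measures the asymmetry of $P$ about $0$. The second is the strength of the best bounded test of $\mathcal P_a$ against $\mathcal P_{-a}$.

*Lemma 1 (Duality):* The maxima in (4) are attained, and

$$\Delta_\lambda(t)=\inf_{P\in\mathcal P_a}d_\lambda(P),\qquad r_\lambda(t)=\inf_{P\in\mathcal Q_a}d_\lambda(P).$$

Let $b$ be a maximizer in (1). Put $V(x)=\mathbb E\min(Z^2,x^2)$ and

$$K=K_\lambda(t)=\max\Big\{1,\ \sup_{0<x\le b}\frac{\lambda V(x)}{x^2\bar F(x)}\Big\}.$$

*Lemma 2 (Tail and Roughness):* For every $f$, $t>0$ and $0<\lambda\le1$,

$$\max\Big\{r_\lambda(t),\ \frac{\lambda p(t)}{18K}\Big\}\le\Delta_\lambda(t)\le181K\,r_\lambda(t)+20\lambda p(t).$$

Moreover, $p$ is increasing, $0<p<1$, and $K\le\max\{1,\lambda/p(t)\}$. In particular, $\Delta_\lambda(t)\ge\lambda p(t)^2/18$.

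For monotone densities, the roughness can be read from the alternating sum

$$A_t(x)=\sum_{j\in\mathbb Z}(-1)^jf(x+jt).$$

*Lemma 3 (Monotone Densities):* Let $f$ be bounded and nonincreasing on $[0,\infty)$. For all sufficiently small $t$ and all $0<\lambda\le1$,

$$r_\lambda(t)\asymp\int_0^t\min\{tA_t(x)^2,\ \lambda|A_t(x)|\}\,dx,$$

with constants depending only on $f$.

### B. Our Algorithm

The algorithm compares candidate means in pairs, using a maximizer $\psi_t$ for $\Delta_\lambda(t)$. The signs may oscillate arbitrarily fast, so a finite grid of candidates need not approximate the model in total variation. A small dither repairs this.

Set

$$\eta=\frac1{8\lambda}\inf_{\alpha/2\le t\le2R}\Delta_\lambda(t)\ \ge\ \frac{p(\alpha/2)^2}{144}.$$

By continuity of translation in weighted $L^1$, there is $h>0$ such that

$$\int\Big(1+\frac{|x|}{G(0)}\Big)|f(x+y)-f(x)|\,dx\le\eta\quad\text{for all }|y|\le h. \tag{5}$$

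Let $\gamma=\min\{\eta h,\alpha/4\}$ and $\Theta=\gamma\mathbb Z\cap[-R,R]$. A *cell* is a nonempty set of the form $\Theta\cap[j\alpha/4,(j+1)\alpha/4)$ with $j\in\mathbb Z$.

**Algorithm 1:** DP Mean Estimation From Known Magnitudes.

**Input:** Samples $X_1,\dots,X_n$; the density $f$; parameters $\varepsilon,\alpha,R,\lambda$.

1. Put $X_i'=X_i+U_i$, with $U_i$ independent and uniform on $[-h,h]$.
2. For $\theta,\theta'\in\Theta$ at distance $t\ge\alpha/2$, compute
$$L(\theta',\theta)=\operatorname{sgn}(\theta'-\theta)\sum_{i=1}^n\psi_t\Big(X_i'-\frac{\theta+\theta'}2\Big).$$
For closer pairs, set $L(\theta',\theta)=0$.
3. Give each cell $I$ the score $S(I)=\min_{\theta\in I}\max_{\theta'\in\Theta}L(\theta',\theta)$.
4. Draw a cell $I$ with probability proportional to $\exp(-\varepsilon S(I)/(4\lambda))$.

**Output:** $\hat\mu=\min I$.

*Theorem 1:* Let $f$ be any even density with a finite first moment.

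1) For each $0<\lambda\le1$, Algorithm 1 is $\varepsilon$-DP. It is $\alpha$-accurate with probability at least $1-\beta$, for all $|\mu|\le R$ and $P\in\mathcal P_\mu$, provided that

$$n\ge\sup_{\alpha/2\le t\le2R}\frac{32}{\Delta_\lambda(t)}\Big(\log\frac t{\gamma\beta}+\frac\lambda\varepsilon\log\frac{2t}{\alpha\beta}\Big). \tag{6}$$

2) Every $\varepsilon$-DP algorithm with this accuracy needs

$$n\ge\sup_{2\alpha<t\le2R}\frac1{16\Delta_\varepsilon(t)}\log\frac1{16\beta}. \tag{7}$$

Take $\lambda=\varepsilon$. When $\beta\le\gamma/R$, the two bounds agree up to absolute constant factors in $n$ and $\alpha$. For larger $\beta$, the upper bound has $\log(R/(\gamma\beta))$ in place of $\log(1/\beta)$.

In this sense, Lemma 2 yields (3) whenever $K$ is bounded. That is the case for every $f$ if $\varepsilon\le p(\alpha/2)$. It is also the case for every $\varepsilon\le1$ if $\bar F(x)\asymp\min(1,x^{-k})$ with $1<k<2$, since then $V(x)\asymp x^2\bar F(x)$.

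## IV. Examples

We now prove the rates of Table II. In this section constants may depend on $f$, and $\|y\|$ is the distance from $y$ to the nearest integer. "Stable plus steps at $z_1,\dots,z_m$" means

$$f=\tfrac12s_k+c_0\sum_{i=1}^m3^{-i}\,\mathbf 1_{[-z_i,z_i]},$$

where $s_k$ is the symmetric stable density of index $k$ and $c_0$ normalizes $f$.

*Theorem 2:* In each row of Table II, for $R\ge2$ and all sufficiently small $\alpha$,

$$c\Big(N\log\frac1\beta+\frac{\log R}\varepsilon\Big)\le n^*\le C\Big(N\log\frac1{\alpha\beta}+\frac{\log R}\varepsilon\Big). \tag{8}$$

In particular, $n^*$ is determined up to constants whenever $\beta\le\alpha$. For the last three rows, let $(v,w)$ be $(2,1)$, $(4,2)$ and $(m'+1,m')$, respectively. Then the extra logarithm can be removed from the privacy term:

$$n^*\le C\Big(\frac{\log(1/(\alpha\beta))}{\alpha^v}+\frac{\log(1/\beta)}{\varepsilon\alpha^w}+\frac{\log R}\varepsilon\Big). \tag{9}$$

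We first evaluate $\Delta_\lambda(t)$ for small $t$. In every row except the first, $T(t)\asymp t^{-1/(k-1)}$ and $K=O(1)$. Hence

$$\Delta_\lambda(t)\asymp\lambda t^{k'}+r_\lambda(t). \tag{10}$$

We also use the Fourier series

$$A_t(x)=\frac1t\sum_{l\text{ odd}}\hat f(l\pi/t)\,e^{il\pi x/t}, \tag{11}$$

which holds almost everywhere when it converges absolutely.

### A. Smooth Distributions

*1) Lévy-Stable Distributions:* These densities are bounded and unimodal, with $\hat f(\xi)=e^{-|\xi|^k}$. By (11), $\sup|A_t|$ decays faster than every power of $t$. By Lemma 3, so does $r_\lambda(t)/\lambda$. Thus $\Delta_\lambda(t)\asymp\lambda t^{k'}$.

*2) Gaussian Distributions:* Here $b\asymp\sqrt{\log(1/t)}$ and $p\asymp t/b$. Again $r_\lambda(t)/\lambda$ decays faster than every power of $t$. Since $K\le1/p$, Lemma 2 gives $\Delta_\lambda(t)=O(\lambda p)$.

The density of $\mathcal N(a,1)\in\mathcal P_a$ equals $\bar P(x)(1+\tanh ax)$, where $\bar P$ is its even part. Maximizing pointwise in (4) gives

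$$\Delta_\lambda(t)\le\tfrac12\int\bar P(x)\tanh^2(ax)\,dx=O(t^2).$$

Conversely, $x^2\bar F(x)$ is eventually decreasing, so $K\le C(1+\lambda/(b^2p))$. Lemma 2 now shows that $\Delta_\lambda(t)\asymp\min\{t^2,\lambda p\}$.

### B. Rough Distributions

*1) Pareto Distributions:* Let $D=\bigcup_{j\ge0}[1+2jt,\,1+(2j+1)t)$. For any $\phi$ allowed in (2), pairing $x\in D$ with $x+t$ gives

$$\int_1^\infty f\phi\le\int_D\big(f(x)-f(x+t)\big)\phi(x)\,dx\le3t\int_Df|\phi|.$$

The same bound holds on the negative half-line. Therefore

$$\mathbb E\,u(\phi(Z))\le\mathbb E\big(3t|\phi(Z)|-\phi(Z)^2/2\big)\le C\min\{t^2,\lambda t\}.$$

For the reverse bound, let $\phi=\theta$ on $D\cup(-D)$ and $\phi=-\theta$ elsewhere, with $0<\theta\le\lambda$. This function is allowed in (2), and

$$\mathbb E\,\phi(Z)=2\theta\int_D\big(f(x)-f(x+t)\big)dx\ge c\theta t.$$

Taking $\theta=\min\{ct,\lambda\}$ proves that $r_\lambda(t)\asymp\min\{t^2,\lambda t\}$.

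*2) Lomax Distributions:* Two integrations by parts give $\hat f(\xi)\sim k(k+1)/\xi^2$. By (11), $|A_t|\le Ct$ and $\int_0^t|A_t|\ge\hat f(\pi/t)\ge ct^2$. Hence $|A_t|\asymp t$ on a constant fraction of $[0,t]$. Lemma 3 gives $r_\lambda(t)\asymp\min\{t^4,\lambda t^2\}$.

*3) Distributions With Steps:* The alternating sum of $\mathbf 1_{[-z,z]}$ takes values in $\{0,\pm1\}$. It is nonzero exactly when $x+t\mathbb Z$ meets $[-z,z]$ in an odd number of points. This happens on a subset of $[0,t)$ of measure $2t\|z/t\|$.

The heights $3^{-i}$ cannot cancel. Put $\delta(t)=\max_i\|z_i/t\|$. The contribution of the steps to $A_t$ then has modulus $\asymp1$ on a set of measure $\asymp t\delta(t)$, and vanishes elsewhere. The stable contribution decays faster than every power of $t$. Lemma 3 and (10) give

$$\Delta_\lambda(t)\asymp\lambda t^{k'}+\delta(t)\min\{t^2,\lambda t\}. \tag{12}$$

If all $z_i$ are rational, take $1/t$ to be a multiple of their common denominator. Then $\delta(t)=0$ for some $t\in[3\alpha,6\alpha]$.

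Now let $z_i=2^{(i-1)/m}$. We use two classical theorems [18, Ch. II].

- *Dirichlet:* For every integer $Q\ge1$, some integer $1\le q\le Q$ satisfies $\max_{i\ge2}\|qz_i\|\le Q^{-1/(m-1)}$.
- *Perron:* Since $1,z_2,\dots,z_m$ is a basis of a real number field of degree $m$, there is $c>0$ with $\max_{i\ge2}\|qz_i\|\ge cq^{-1/(m-1)}$ for all integers $q\ge1$.

If $q$ is the integer nearest to $1/t$, then $\|qz_i\|\le3\delta(t)$, because $z_1=1$ and $z_i<2$. Hence $\delta(t)\ge c't^{1/(m-1)}$ for all small $t$.

Conversely, apply Dirichlet's theorem with $Q=\lfloor1/(3\alpha)\rfloor$. Perron's bound forces $q\asymp Q$. So $t=1/q$ lies in $[3\alpha,C\alpha]$ and satisfies $\delta(t)\le C\alpha^{1/(m-1)}$.

### C. Proof of Theorem 2

In every row we have shown the following, for a small constant $t_0$:

- $\Delta_\varepsilon(t)\ge c/N$ for all $\alpha/2\le t\le t_0$;
- $\Delta_\varepsilon(t)\le C/N$ for some $t\in[3\alpha,C\alpha]$.

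Lemma 2 also gives $\Delta_\lambda(t)\ge c\lambda$ for $t\ge t_0$. Each density is bounded and piecewise monotone, so (5) holds with $h=c\eta$. Thus $\log(1/\gamma)=O(\log(1/\alpha))$.

Theorem 1 with $\lambda=\varepsilon$ now gives (8), except for the range term of the lower bound. For that term, use the usual packing argument. By group privacy, on any fixed dataset the output falls within $\alpha$ of each integer in $[-R,R]$ with probability at least $e^{-n\varepsilon}(1-\beta)$. These events are disjoint, so $n\varepsilon\ge\log R$.

If $\varepsilon\ge\alpha^{v-w}$, then (9) follows from (8). Otherwise take $\lambda=\alpha^{v-w}>\varepsilon$. Then $\Delta_\lambda(t)\ge c\lambda\min(t,1)^w$ for $t\ge\alpha/2$, and (6) gives (9). ∎

## V. Conclusion

An exactly known tail function carries information that clipping discards. We characterized its value for every magnitude law with a density. It leaves the rate unchanged for Gaussian and stable laws, and it can remove the tail index from the exponent when the density has a corner or jumps. The bounds are tight at high confidence. We have not determined whether the factor $\log(1/\alpha)$ in the first term of (9) is necessary at constant confidence.

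## Supplementary Material

The function $u$ is increasing on $[-1,1]$, and $u(\lambda)-u(-\lambda)=2\lambda$. Hence, whenever $|\psi|\le\lambda$,

$$|\mathbb E_Pu(\psi)-\mathbb E_{P'}u(\psi)|\le2\lambda\,\mathrm{TV}(P,P'). \tag{13}$$

The members of $\mathcal Q_0$ are exactly the densities $f(1+s)$ with $s$ odd and $|s|\le1$.

### A. Proof of Lemma 1

Sion's theorem [19] allows a maximum over a compact convex set to be exchanged with an infimum over a convex set. It applies when the objective is concave and upper semicontinuous in the first variable, and convex and lower semicontinuous in the second.

The set $\Psi_\lambda$ is convex and weak-* compact in $L^\infty$. The sets $\mathcal P_a$ and $\mathcal Q_a$ are convex in $L^1$. The objective $\int P\,u(\psi)$ is linear and continuous in $P$. It is concave and weak-* upper semicontinuous in $\psi$, because

$$-\int P\psi^2=\inf_{\chi\in L^\infty}\int P(\chi^2-2\chi\psi).$$

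This proves attainment and the first identity. It remains to show that

$$r_\lambda(t)=\max_{\psi\in\Psi_\lambda}\inf_{P\in\mathcal Q_a}\mathbb E_Pu(\psi).$$

Given $\psi\in\Psi_\lambda$, put $\phi(z)=\min\{\psi(a+z),\psi(a-z)\}$. Then

$$\phi(z)+\phi(z+t)\le\psi(a+z)+\psi(-a-z)=0.$$

Choosing the minimizing sign for each magnitude gives $P\in\mathcal Q_a$ with $\mathbb E_Pu(\psi)=\mathbb E\,u(\phi(Z))\le r_\lambda(t)$.

Conversely, let $\phi$ be allowed in (2). Averaging it with its reflection preserves the constraints and, by concavity, does not lower the objective. So we may assume that $\phi$ is even. Then

$$\psi(x)=\tfrac12\big(\phi(x-a)-\phi(x+a)\big)$$

belongs to $\Psi_\lambda$ and satisfies $\psi(x)\ge\phi(x-a)$. Hence $\mathbb E_Pu(\psi)\ge\mathbb E\,u(\phi(Z))$ for all $P\in\mathcal Q_a$. ∎

### B. Proof of Lemma 2 and of (1)

*Step 1: Properties of $p$.* The derivative of $(a-G(x))/(a+x)$ has the sign of $\mathbb E(a+|Z|)\mathbf 1_{|Z|>x}-a$. This expression is continuous and nonincreasing, and runs from $G(0)>0$ to $-a$. It therefore vanishes at $b$, which gives

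$$p=\bar F(b)\in(0,1),\qquad \mathbb E|Z|\mathbf 1_{|Z|>b}=a(1-p). \tag{14}$$

Since $G(b)<a$, we have $p\le a/(a+T(a))$. Taking $x=T(a/2)$ gives the other inequality in (1). The ratio in (1) increases with $a$, so $p$ is increasing. The bound on $K$ follows from $V(x)\le x^2$ and $\bar F(x)\ge p$ for $x\le b$.

*Step 2: An easy case.* Lemma 1 gives $r_\lambda\le\Delta_\lambda\le\lambda$. Suppose that $\bar F(a)<1/4$. Every $P\in\mathcal Q_a$ then has $P(X>0)\ge3/4$, and the test $\psi=(\lambda/2)\operatorname{sgn}$ gives $d_\lambda(P)\ge\lambda/8$. So $r_\lambda\ge\lambda/8$, and both bounds hold.

From now on assume $\bar F(a)\ge1/4$. Then

$$\min(a,x)\le2\sqrt{V(x)}\quad\text{for all }x>0. \tag{15}$$

Write $Y=X-a$ and $\theta=\lambda/(9K)$.

*Step 3: The lower bound.* Let $\psi=\theta\,\mathrm{clip}_{a+b}/(a+b)$ and $P\in\mathcal P_a$. Then

$$\mathbb E_P\psi\ge\theta\,\frac{a-G(b)}{a+b}=\theta p.$$

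We have $|\mathrm{clip}_{a+b}(X)|\le a+\min(|Y|,b)$ and $a/(a+b)\le\min(a,b)/b$. With (15), this gives

$$\mathbb E_P\psi^2\le9\theta^2V(b)/b^2\le\theta p.$$

Hence $\Delta_\lambda\ge\theta p/2=\lambda p/(18K)$.

*Step 4: The upper bound.* Fix $P\in\mathcal Q_a$, and put $d=d_\lambda(P)$ and $q=2p+2d/\theta$. We will move its mean to $a$ by changing signs on a set of probability at most $5q$.

If $q\ge1/4$, then already $\Delta_\lambda\le4\lambda q$. Otherwise, choose $x_0$ with $\bar F(x_0)=q$. Then $a<x_0<b$. The set $B=\{x:|x|>x_0-a\}$ is symmetric and contains $\{x:|x-a|>x_0\}$.

Apply the definition of $d$ to $\psi(x)=\pm\theta x\mathbf 1_{B^c}(x)/x_0$. On $B^c$ we have $|X|\le a+\min(|Y|,x_0)$, so $\mathbb E\psi^2\le9\theta^2V(x_0)/x_0^2\le\theta q$. It follows that

$$|\mathbb EX\mathbf 1_{X\notin B}|\le x_0\Big(\frac d\theta+\frac q2\Big)=(q-p)x_0.$$

Since $P(B)\ge q\ge p$, (14) gives

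$$|\mathbb EY\mathbf 1_{X\notin B}|\le(q-p)x_0+a(1-p)\le\mathbb E|Z|\mathbf 1_{|Z|>x_0}\le\mathbb E|Y|\mathbf 1_{X\in B}.$$

On the event $X\in B$, replace $Y$ by $|Y|$ times an independent random sign. By the last display, the bias of that sign can be chosen to make $\mathbb EY=0$. This produces $P'\in\mathcal P_a$ with $\mathrm{TV}(P,P')\le P(B)$.

Let $q_-$ and $q_+$ be the masses that $P$ gives to the negative and positive halves of $B$. Then $q_-=P(Y<-x_0)\le q$. The test $\lambda\operatorname{sgn}(x)\mathbf 1_B(x)$ gives

$$(q_+-q_-)-\tfrac12(q_++q_-)\le d/\lambda.$$

Thus $P(B)\le4q+2d/\lambda\le5q$. By Lemma 1 and (13), whichever case holds for $q$,

$$\Delta_\lambda\le d+10\lambda q\le181Kd+20\lambda p.$$

Taking the infimum over $P\in\mathcal Q_a$ completes the proof. ∎

### C. Proof of Lemma 3

Set $M=f(0)=f(0+)$. Choose $\ell>0$ with $f(\ell)>M/2$, and let $t\le\ell/4$.

*Lower bound.* The periodization $\Pi(x)=\sum_jf(x+jt)$ satisfies $0<\Pi\le1/t+2M\le C/t$. The function $\phi=\mathrm{clip}_\lambda(A_t/\Pi)$ obeys $\phi(x+t)=-\phi(x)$. Therefore

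$$r_\lambda(t)\ge\int_0^t\Big(A_t\phi-\frac{\Pi\phi^2}2\Big)\ge\frac12\int_0^t\min\Big\{\frac{A_t^2}\Pi,\ \lambda|A_t|\Big\}.$$

*Upper bound.* Fix $\phi$ allowed in (2) and $x\in[-t/2,t/2)$. Write $f_j=f(x+jt)$, $\phi_j=\phi(x+jt)$ and $A=|A_t(x)|$. It suffices to prove

$$\sum_jf_j\,u(\phi_j)\le\min\{CtA^2,\lambda A\} \tag{16}$$

and then integrate over $x$.

Color black the parity class of indices with the larger total weight $\sum f_j$, and color the other class white. For $0<y<M$, the set $J_y=\{j:f_j>y\}$ is empty or a finite interval containing $0$. Let $\varsigma(y)\in\{0,\pm1\}$ be its number of black indices minus its number of white ones, and let $\Phi(y)=\sum_{j\in J_y}\phi_j$. Then

$$\int_0^M\varsigma(y)\,dy=A,\qquad\int_0^M\Phi(y)\,dy=\sum_jf_j\phi_j.$$

We repeatedly use the fact that $\phi_j$ sums to at most $0$ over any interval of even length.

Put $\sigma=\phi_0$ if $0$ is black, and $\sigma=-\phi_0$ otherwise. The black member of $\{0,1\}$ has $\phi_j\le\sigma$, and the white member has $\phi_j\le-\sigma$. If $J_y$ has odd length, it contains the member of $\{0,1\}$ with the color of its endpoints. Removing that member leaves intervals of even length. Hence, for all $y$,

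$$\Phi(y)\le\varsigma(y)\sigma. \tag{17}$$

For $y\le M/2$, the interval $J_y$ contains $[-\nu,\nu]$, where $\nu=\lfloor\ell/t\rfloor-1\ge3$. Let $j_+$ and $j_-$ minimize $\phi_j$ over the black indices of $[2,\nu]$ and $[-\nu,-2]$, respectively. Put $\tau=\max\{\phi_{j_+},\phi_{j_-}\}$.

Remove from $J_y$ the white member of $\{0,1\}$. On each side where $J_y$ has a black endpoint, also remove the corresponding $j_\pm$. There are $1+\varsigma(y)$ such sides, and all remaining intervals have even length. Thus, for $y\le M/2$,

$$\Phi(y)\le-\sigma+(1+\varsigma(y))\tau=\varsigma(y)\sigma-(1+\varsigma(y))(\sigma-\tau). \tag{18}$$

Also,

$$\int_0^{M/2}(1+\varsigma)=\frac M2+A-\int_{M/2}^M\varsigma\ge A.$$

If $\sigma\le\tau$, integrate (17). Otherwise, integrate (18) below $M/2$ and (17) above it. In both cases $\sum_jf_j\phi_j\le A\tau$.

If $\tau\le0$, then (16) follows. If $\tau>0$, every black index in one of the two windows has $\phi_j\ge\tau$ and $f_j>M/2$. There are at least $c/t$ such indices. The left side of (16) is then at most $A\tau-c'\tau^2/t$. Since $\tau\le\lambda$, this proves (16). ∎

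### D. Proof of Theorem 1, Part 1

*Privacy.* Condition on the dither. Changing one sample changes each $L$, and hence each score, by at most $2\lambda$. Step 4 is therefore an $\varepsilon$-DP exponential mechanism [17].

*Discretization.* Choose $\theta_0\in\Theta$ with $|\theta_0-\mu|\le\gamma$. We claim that the law of $X_i'$ is within total variation $2\eta$ of a member of $\mathcal P_{\theta_0}$.

The variable $X_i'-\mu$ has mean zero and density $\tilde f(1+s)$. Here $\tilde f$ is the density of $Z+U_i$, the function $s$ is odd, and $|s|\le1$. The density $f(1+s)$ lies in $\mathcal Q_0$, at total variation distance $\frac12\int|f-\tilde f|$. Its mean is $e=\int xs(f-\tilde f)$.

Mix this density with the law of $-\operatorname{sgn}(e)|Z|$, giving the latter weight $|e|/(|e|+G(0))$. The mixture lies in $\mathcal P_0$. By (5), the two changes together cost at most $\eta$. Finally, because of the dither, shifting $X_i'$ by at most $\eta h$ changes its law by at most $\eta/2$. This proves the claim.

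*The tests.* Let $\theta\in\Theta$ with $t=|\theta-\theta_0|\ge\alpha/2$. If $X$ has a law in $\mathcal P_{\theta_0}$, then $\operatorname{sgn}(\theta_0-\theta)\big(X-\frac{\theta+\theta_0}2\big)$ has a law in $\mathcal P_{t/2}$. By (13), each summand $W$ of $L(\theta_0,\theta)$ satisfies

$$\mathbb E\,u(W)\ge\Delta_\lambda(t)-4\lambda\eta\ge\Delta_\lambda(t)/2.$$

Since $|W|\le1$, we have $e^{-W/2}\le1-u(W)/2$. Markov's inequality and (6) give

$$\mathbb P\big(L(\theta_0,\theta)\le n\Delta_\lambda(t)/4\big)\le e^{-n\Delta_\lambda(t)/8}\le(\gamma\beta/t)^4.$$

The sum over $\theta$ is at most $2\beta^4\sum_{j\ge1}j^{-4}\le\beta/2$. Assume that none of these events occurs.

*Selection.* By antisymmetry of $L$, the cell of $\theta_0$ has score $0$ and weight $1$. By (6), a cell at distance $t\ge\alpha/2$ from $\theta_0$ has weight at most $(\alpha\beta/(2t))^2$. For each $j\ge1$, at most six cells have distance in $[j\alpha/2,(j+1)\alpha/2)$. The total weight of all these cells is at most $6\beta^2\sum_{j\ge1}j^{-2}\le\beta/2$.

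Every other cell gives an error of at most $\alpha/4+\alpha/2+\gamma\le\alpha$. ∎

### E. Proof of Theorem 1, Part 2

Fix $2\alpha<t\le2R$ and $P\in\mathcal P_a$. Its reflection $\check P$ lies in $\mathcal P_{-a}$. Let $g(x)$ be the probability that the algorithm outputs a value at most $0$ on the dataset $x$. Then

$$\mathbb E_{P^n}g\le\beta,\qquad\mathbb E_{\check P^n}(1-g)\le\beta.$$

Put $d=d_\varepsilon(P)$. By Lemma 1, it suffices to prove that $16nd\ge\log(1/(16\beta))$.

Group privacy gives $1-\beta\le e^{n\varepsilon}\beta\le e^n\beta$, which settles the case $d>1/4$. Assume that $d\le1/4$.

Write $P=\bar P(1+s)$ with $\bar P$ even and $s$ odd, and let $s'=\mathrm{clip}_\varepsilon(s)$. Pointwise maximization in (4) gives

$$d=\int\bar P\Big(\frac{s'^2}2+\varepsilon|s-s'|\Big).$$

Since $s'$ is odd, $P'=\bar P(1+s')$ is a probability density. It satisfies

$$\mathrm{TV}(P,P')\le\frac d{2\varepsilon},\qquad\int\sqrt{P'\check P'}=\int\bar P\sqrt{1-s'^2}\ge1-2d.$$

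Couple samples from $P^n$ and $P'^n$ optimally in each coordinate, and let $H$ be their Hamming distance. Group privacy, the Cauchy–Schwarz inequality and $e^{2\varepsilon}-1\le7\varepsilon$ give

$$\mathbb E_{P'^n}g\le\big(\mathbb Ee^{2\varepsilon H}\big)^{1/2}\big(\mathbb E_{P^n}g^2\big)^{1/2}\le e^{2nd}\sqrt\beta.$$

The same bound holds for $\mathbb E_{\check P'^n}(1-g)$. Hellinger affinity is multiplicative over samples and cannot decrease under a randomized test. Therefore

$$e^{-3nd}\le(1-2d)^n\le2e^{nd}\beta^{1/4}.$$

Rearranging gives $16nd\ge\log(1/(16\beta))$. ∎
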